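\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem*{fact}{Fact}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newenvironment{ShadedBox}{\begin{tcolorbox}[colback=black!10,colframe=black!10,arc=0pt]}{\end{tcolorbox}}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
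\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{d_{TV}}
\newcommand{\av}[1]{[\![#1]\!]}
\DeclareMathOperator{\sign}{sign}

\title{Gradient Descent on Neural Networks\\ Has No Uniformly Tight Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalization bound is \emph{uniformly tight} for a learning algorithm if, under every distribution, it is close to the population loss with high probability. Gastpar, Nachum, Shafer and Weinberger showed that certain algorithms, such as learners biased towards a space of parities, have no such bound. The case that motivated their work, ordinary neural networks trained by gradient descent, remained open. We prove that these have no uniformly tight bound either, even on linearly separable data, and even if the bound is an arbitrary function of the training set and the entire training run. Our results cover wide, randomly initialized ReLU networks with one hidden layer, and wide networks of any depth with a smooth activation. (1) For the square loss, every valid bound is nearly $1/2$ on some distribution where the trained network has error nearly $0$. For ReLU networks, polynomial width suffices. (2) For the square loss, and for the cross-entropy loss with at least three classes, every estimator of the error has a single distribution on which it fails with probability $99\%$, at $99\%$ of the sample sizes between $N$ and $2N$.
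\end{abstract}

\tableofcontents

\section{Introduction}

A long-standing aim of deep learning theory is to compute, from the training set and the training run, a number that predicts the test error of a neural network. Norms, margins, sharpness and many other quantities have been proposed, with mixed empirical success \cite{jiang}. In its most general form, such a proposal is an inequality
\begin{equation}\label{eq:bound}
L_\cD(\cA(S))\le \cB(\cA,S)
\end{equation}
that holds with high probability over $S\sim\cD^n$ for every distribution $\cD$. Here $\cA$ is the learning algorithm and $L_\cD$ is the population loss. The bound is \emph{uniformly tight} for $\cA$ if the two sides are also close, again for every $\cD$.

Gastpar, Nachum, Shafer and Weinberger \cite{gnsw1} proved that in overparameterized settings a bound that ignores the algorithm cannot be tight for all algorithms. They also exhibited algorithms for which a tailor-made bound cannot be tight. Those algorithms solve linear equations over finite fields. In a sequel \cite{gnsw2} they showed that stable algorithms do have tight bounds, and reported experiments in which neural networks appear stable. It therefore remained possible that the obstruction is confined to algebraic or specially designed learners.

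\begin{ShadedBox}
\begin{question}\label{q:main}
Does gradient descent on an ordinary, randomly initialized neural network have a uniformly tight generalization bound?
\end{question}
\end{ShadedBox}

The known hard instances have a second weakness. Each is tuned to one sample size, at which the number of examples matches the capacity of the functions that the algorithm prefers. A few more examples remove the ambiguity. One could hope that, under any fixed distribution, such coincidences are rare.

\begin{ShadedBox}
\begin{question}\label{q:most}
Is there at least a bound for gradient descent that, under each distribution, is tight at most sample sizes?
\end{question}
\end{ShadedBox}

We answer both questions in the negative.

\section{Our Contributions}

Table~\ref{tab:overview} summarizes the results. They concern fully connected networks with Gaussian initialization in which all weights and biases are trained. The step size may be any number below a constant, and training stops when the training loss falls below a small tolerance. Neither the architecture nor the initialization is engineered. Only the data distribution is chosen adversarially. Proofs are given in the appendices.

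\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
& Theorem~\ref{thm:one} & Theorem~\ref{thm:all}\\
\midrule
Training loss & square & square, or cross-entropy ($\ge3$ classes)\\
Sample sizes & any prescribed large $n$ & all of $[N,2N]$ simultaneously\\
Estimation error & $1/4-o(1)$ & a positive constant\\
Failure probability & $1/2-o(1)$ & any constant below $1$\\
ReLU, one hidden layer & polynomial width & all large widths\\
Smooth, any depth & all large widths & all large widths\\
\bottomrule
\end{tabular}
\caption{Lower bounds for estimating the error of a network trained by gradient descent.}
\label{tab:overview}
\end{table}

\subsection{Bounds at a Prescribed Sample Size}

\begin{theorem*}[\textbf{Informal Version of Theorem~\ref{thm:one}}]
There are two families of linearly separable distributions whose training sets are statistically indistinguishable. Gradient descent with the square loss has error almost $0$ on the first and almost $1/2$ on the second. Hence every valid bound is close to $1/2$ or larger on some two-class problem that the network solves almost perfectly.
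\end{theorem*}

No assumption is made on how the bound is derived. It may use the final weights, the optimization trajectory, a data-dependent PAC-Bayes prior, or any amount of retraining and cross-validation.

\subsection{Bounds at Most Sample Sizes}

\begin{theorem*}[\textbf{Informal Version of Theorem~\ref{thm:all}}]
There is an absolute constant $\varepsilon>0$ with the following property, for both the square loss and the multiclass cross-entropy loss. For every estimator there is one linearly separable distribution such that, at $99\%$ of the sample sizes in $[N,2N]$, the estimator misses the error of the trained network by more than $\varepsilon$ with probability $99\%$.
\end{theorem*}

\subsection{Techniques}

The proofs combine three ingredients. First, over the reals, a random triangular change of coordinates can hide the last feature that a linear interpolator uses, without changing the interpolator's predictions (Lemma~\ref{lem:hide}). This replaces the finite fields of \cite{gnsw1}. Second, if the features have geometrically decreasing scales, then such a last feature exists at every sample size, and it has a constant effect on the error (Lemmas~\ref{lem:scales}--\ref{lem:hideall}). Third, on inputs of a suitable small norm, a wide network follows a linear model until training stops (Proposition~\ref{prop:linear}). For ReLU networks this does not follow from the neural tangent kernel, which is not smooth on the diagonal. We instead let the input scale shrink with the width, and show that very few neurons ever come near their kinks.

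\section{Related Work}

The closest works are \cite{gnsw1,gnsw2}. Their algorithm-dependent lower bounds apply to learners biased towards a subspace of linear functions over a finite field, towards exponentially many nearly orthogonal functions, or towards a specially chosen subset of a VC class. Their link to neural networks is the result of Abbe and Sandon \cite{abbe}, in which the network and its initialization are built to emulate a given algorithm. Feldman, Kale, Raman, Talwar and Tewari \cite{feldman} extend estimability to general data-dependent events and give further hard examples, including selection of the best of $2^n+1$ coordinates. To our knowledge, no earlier result rules out all estimators for standard training of a standard network.

Other negative results restrict the estimator. Nagarajan and Kolter \cite{nk} treat uniform convergence, Bartlett and Long \cite{bl} treat bounds that depend on the learned model, and Luo and Barber \cite{lb} treat black-box tests for the expected risk. Verzelen and Gassiat \cite{vg} and Kong and Valiant \cite{kv} use an unknown covariance to hide the signal strength in linear regression. Their target is the risk of the best linear predictor. We also exploit an unknown covariance, but we need the learner to \emph{use} a signal that no estimator can \emph{detect}.

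Several of our tools have precedents. Nearly invariant priors come from the Hunt--Stein theory \cite{lr}. The sensitivity of least squares at the interpolation threshold is familiar from double descent \cite{hastie}. Our treatment of smooth networks is a dynamic version of the flat limit of kernels \cite{df,barthelme}. Hu et al.\ \cite{hu} showed that two-layer networks imitate linear models early in training on well-conditioned data. We need such a statement up to interpolation, on ill-conditioned data. Lemma~\ref{lem:bias} adapts standard implicit-bias arguments \cite{soudry,lyu}.

\section{Preliminaries}

\begin{ShadedBox}
\begin{tabular}{rl}
$\RR^d$, $[K]$ & the domain and the set of labels\\
$S\sim\cD^n$ & an i.i.d.\ training set\\
$f:\RR^d\to\RR^K$ & a score function, which predicts a label of largest score\\
$L_\cD(f)$ & the probability under $\cD$ that this prediction is wrong\\
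$\pi$ & a prior, that is, a distribution over distributions $\cD$\\
$\one$, $e_k$ & the all-ones vector and the standard basis vectors\\
$\TV$ & total variation distance
\end{tabular}
\end{ShadedBox}

\begin{definition}[networks]
A network of width $m$ with $H$ hidden layers computes
\[
g^1=W^1x+b^1,\qquad g^{l+1}=\tfrac1{\sqrt m}W^{l+1}\sigma(g^l)+b^{l+1}\ \ (l<H),\qquad f(x)=\tfrac1{\sqrt m}W^{H+1}\sigma(g^H).
\]
All parameters are initialized i.i.d.\ $\cN(0,1)$. In a \emph{ReLU network}, $H=1$ and $\sigma(t)=\max(t,0)$, with any convention $\sigma'(0)\in[0,1]$. In a \emph{smooth network}, $H$ is arbitrary and $\sigma$ is non-constant with bounded derivatives of all positive orders.
\end{definition}

Examples of smooth activations are tanh, GELU, SiLU and softplus. A factor $d^{-1/2}$ in the first layer can be absorbed into the data.

\begin{definition}[gradient descent]
Let $\ell(f,y)$ be the square loss $\frac12\|f-e_y\|^2$ or the cross-entropy loss $\log\sum_ke^{f_k-f_y}$. \emph{Gradient descent} with step size $\eta$ and tolerance $\zeta$ takes full gradient steps on the average of $\ell$ over $S$, and returns the first iterate at which that average is at most $\zeta$. If there is none, its output is arbitrary.
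\end{definition}

We allow any $\eta\in(0,\eta_0]$. For ReLU networks $\eta_0=1$. For smooth networks $\eta_0=1/\kappa_0$, where the constant $\kappa_0$ of \eqref{eq:kernel} depends only on $\sigma$ and $H$. A remark in Appendix~\ref{app:finish} extends the results to SGD with reshuffling and a small step size.

\begin{definition}[estimator]
An \emph{estimator} $\cE$ is any real-valued, possibly randomized, function of the training set and the initial parameters. It may be designed with full knowledge of the algorithm and of the priors below.
\end{definition}

Our theorems hold both when $L_\cD(\cA(S))$ denotes the error of the network actually obtained, and when it denotes the average of that error over the initialization, as in \cite{gnsw1}.

A distribution is \emph{linearly separable} if some affine score function almost surely gives the true label the strictly largest score. ReLU, GELU, SiLU and softplus satisfy $\sigma(t)-\sigma(-t)=t$. With these activations, every linearly separable distribution is realizable by a network of width at least $2K$, so our lower bounds hold in the realizable setting.

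\section{Every Valid Bound for Gradient Descent is Sometimes Vacuous}

\begin{theorem}\label{thm:one}
There is an absolute constant $C$ such that the following holds for all $K\ge2$, $\delta>0$, $n\ge n_0(K,\delta)$ and $d\ge n$. Let $\cA$ be gradient descent with the square loss, step size $\eta\le\eta_0$ and tolerance $\zeta\le n^{-40}$. Let the network be a ReLU network of any width $m\ge\zeta^{-C}$, or a smooth network of any sufficiently large width. Then there are priors $\pi_0,\pi_1$ on linearly separable distributions such that, for $\cD_i\sim\pi_i$ and $S_i\sim\cD_i^n$:
\begin{enumerate}
\item $L_{\cD_0}(\cA(S_0))\le\delta$ with probability at least $1-\delta$.
\item $|L_{\cD_1}(\cA(S_1))-1/2|\le\delta$ with probability at least $1-\delta$.
\item $\TV(S_0,S_1)\le\delta$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:one}
In the setting of Theorem~\ref{thm:one}:
\begin{enumerate}
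\item Suppose that \eqref{eq:bound} holds with probability at least $1-\delta$ for every linearly separable $\cD$. Then for some such $\cD$, with probability at least $1-4\delta$,
\[
L_\cD(\cA(S))\le\delta\qquad\text{and}\qquad \cB(\cA,S)\ge 1/2-\delta .
\]
\item For every estimator $\cE$ there is a linearly separable $\cD$ such that $|\cE-L_\cD(\cA(S))|\ge1/4-\delta$ with probability at least $1/2-2\delta$.
\end{enumerate}
\end{corollary}

The hard distributions use only two labels, so $1/2$ is the error of a coin flip. For comparison, the result of \cite{gnsw1} for parity learners has accuracy $1/4$ and failure probability $0.32$.

\subsection{Discussion of Theorem~\ref{thm:one}}

Up to scaling, an input consists of a Gaussian vector $g\in\RR^{n-2}$ and one further coordinate
\[
\psi=u_0+\langle u,g\rangle+b\varphi ,
\]
and its label is the sign of $\varphi$. The prior draws $(u_0,u,b)$. Under $\pi_0$ the hidden feature $\varphi$ is a random sign. The label is then an affine function of the input, and interpolating $n$ examples recovers it exactly. Under $\pi_1$ the feature $\varphi$ is Gaussian. The label is no longer affine, and interpolation amplifies the mismatch until the predictions are noise.

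To tell the cases apart, one must learn something about the $n$ values of $\varphi$. The coefficients $(u_0,u)$ mask $n-1$ degrees of freedom, and $b$ masks the last one. The following lemma makes this precise. Say that $b$ is \emph{$T$-log-uniform} if it has a uniform sign and, independently, $\log|b|$ is uniform on $[0,T]$.

\begin{lemma}\label{lem:hide}
Let $X\in\RR^{k\times j}$ have rank at least $k-1$. Let $v$ be a unit vector orthogonal to its columns if there is one, and $v=0$ otherwise. Let $\varphi=Xa+\theta v$ with $\theta\ne0$, taking $\theta=1$ if $v=0$. If $u$ is uniform on $[-\Lambda,\Lambda]^j$ and $b$ is an independent $T$-log-uniform variable, then
\[
\TV(Xu+b\varphi,\ Xu+bv)\le\frac{e^T\|a\|_1}{2\Lambda}+\frac{\bigl|\log|\theta|\bigr|}{T}.
\]
\end{lemma}

\section{One Distribution Defeats an Estimator at Most Sample Sizes}

Theorem~\ref{thm:one} matches the number of features to the sample size. The next theorem removes this tuning, and also covers the loss most often used for classification.

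\begin{theorem}\label{thm:all}
For every $\delta>0$ there is $\varepsilon>0$ such that the following holds. Consider the square loss with $K\ge2$, or the cross-entropy loss with $K\ge3$. Let $N\ge N_0(K,\delta)$, $d\ge2N$, $\zeta\le\zeta_0(K,\delta,N)$ and $\eta\le\eta_0$. Let $\cA$ be gradient descent on a ReLU or smooth network of any sufficiently large width. Then there is a prior $\pi$ on linearly separable distributions such that for \textbf{every} $n\in[N,2N]$ and every estimator $\cE$,
\[
\PP_{\cD\sim\pi,\ S\sim\cD^n}\bigl(|\cE-L_\cD(\cA(S))|\le\varepsilon\bigr)\le\delta .
\]
In particular, for every estimator there is a single linearly separable $\cD$ under which it is $\varepsilon$-accurate with probability at most $\sqrt\delta$, at all but a $\sqrt\delta$ fraction of the sample sizes in $[N,2N]$.
\end{theorem}

\subsection{Discussion of Theorem~\ref{thm:all}}

For the square loss, the data are a mixture of two Gaussians with a common, rapidly decaying covariance spectrum. Given $n$ examples, the network effectively uses an intercept and the $n-1$ largest features. Its error is then asymptotically uniform on $[0,1/2]$. Redrawing the values of the last of these features changes the error by a constant amount, and Lemma~\ref{lem:hide} shows that the training set reveals almost nothing about those values.

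The cross-entropy loss imposes inequalities rather than equations. With three classes, however, one example imposes two inequalities. We arrange for them to be opposite, so that they amount to one equation of the same regression problem.

\section{Conclusions}

The obstruction found in \cite{gnsw1} applies to the algorithm that motivated it. Knowing that a network was trained by gradient descent, and knowing everything about the run, does not determine its error. Realizability does not help, nor does linear separability, nor does giving up on a small fraction of the sample sizes. Since stability implies estimability, the stability observed experimentally in \cite{gnsw2} cannot hold for all distributions.

These are worst-case statements. The hard distributions are ill-conditioned, have small inputs, and have dimension proportional to the sample size. The required widths are large, and we prove a polynomial bound only for ReLU networks in Theorem~\ref{thm:one}. The theorems show that a tight theory must use properties of the data. They do not say that any particular bound is loose on natural data. Our proofs leave open ReLU networks with several hidden layers, and the cross-entropy loss with two classes.

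\appendix

\section{Networks Trained on Small Inputs Follow a Linear Model}\label{app:linear}

In this appendix we fix training points $z_1,\dots,z_n$ with labels $y_1,\dots,y_n$, and a test point $z_0$. All points lie in the unit ball and are supported on the first $d_0$ coordinates. The network is trained on the examples $(\rho z_i,y_i)$, and $f_t$ is the network after $t$ steps. Matrices carry the Frobenius norm.

For the square loss, scores lie in $\cV=\RR^K$. For cross-entropy we take $\cV=\one^\perp$, which amounts to projecting the output weights and affects neither training nor predictions. In that case we also assume that every label occurs in the sample. For both losses, $0\prec\nabla^2\ell\preceq I$ on $\cV$ and $\|\nabla\ell(f,y)\|\le\|f\|+2$.

For a linear map $B$ into $\cV$ and $c\in\cV$, define
\[
\cL(B,c)=\frac1n\sum_{i=1}^n\ell(Bz_i+c,y_i),\qquad c^*(B)=\arg\min_c\cL(B,c),\qquad \Phi(B)=\cL(B,c^*(B)).
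\]
The function $\Phi$ is convex, and its gradient $\nabla\Phi(B)=\nabla_B\cL(B,c^*(B))$ is $1$-Lipschitz. The \emph{linear flow} is
\[
B(0)=0,\qquad B'(s)=-\nabla\Phi(B(s)),\qquad F^s(z)=B(s)z+c^*(B(s)).
\]
By convexity, $\|B'(s)\|\le\|\nabla\Phi(0)\|\le2$ and $\Phi(B(s))$ decreases to $\inf\Phi$.

\begin{proposition}\label{prop:linear}
Assume that $\inf\Phi=0$, $0<\zeta\le\min(1/2,\Phi(0)/3)$ and $\eta\le\eta_0$. Choose $\bar s\ge1$ with $\Phi(B(\bar s-1))\le\zeta/2$. Let $\mathsf{Lin}$ be the event that gradient descent stops, and that its output $f$ satisfies
\[
\|f(\rho z_0)-F^s(z_0)\|\le\zeta\quad\text{for some $s$ with }\Phi(B(s))\le2\zeta .
\]
\begin{enumerate}
\item For a ReLU network with $\rho=m^{-11/38}$, $\PP(\mathsf{Lin})\to1$ as $m\to\infty$. For the square loss, $\PP(\mathsf{Lin})\ge1-\zeta$ whenever $m\ge(\bar sd_0K/\zeta)^{C_0}$, where $C_0$ is an absolute constant.
\item For a smooth network, $\lim_{\rho\to0}\liminf_{m\to\infty}\PP(\mathsf{Lin})=1$.
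\end{enumerate}
\end{proposition}

\subsection{A Fast Intercept and a Slow Slope}

Let $R\ge2\bar s+2$ be any number such that $\|c^*(B)\|\le R/4$ whenever $\|B\|\le2\bar s+2$. Choose $\mu\in(0,1]$ such that $\nabla^2\ell\succeq\mu I$ on the ball of radius $2R$ in $\cV$.

\begin{definition}\label{def:regular}
A sequence of functions $F_t:\{z_0,\dots,z_n\}\to\cV$ is \emph{$(R,\xi)$-regular with rates $(\gamma,h)$} if there are $c_t$ and $B_t$, with $B_0=0$ and $\|c_0\|\le R/4$, such that the following hold whenever $t\le R/h$ and $\|c_j\|,\|B_j\|\le R$ for all $j\le t$:
\begin{align}
\|F_t(z_i)-c_t-B_tz_i\|&\le\xi\qquad(0\le i\le n),\tag{R1}\\
\|c_{t+1}-c_t+\gamma\nabla_c\cL(B_t,c_t)\|&\le\gamma\xi,\tag{R2}\\
\|B_{t+1}-B_t+h\nabla_B\cL(B_t,c_t)\|&\le h\xi.\tag{R3}
\end{align}
\end{definition}

\begin{lemma}\label{lem:track}
There is an absolute constant $C_1$ with the following property. If $F_t(z)=f_t(\rho z)$ is $(R,\xi)$-regular with $\gamma\le1$, $h\le\gamma\xi$ and $\xi\le(\mu\zeta/R)^{C_1}$, then $\mathsf{Lin}$ occurs.
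\end{lemma}

\begin{proof}
Put $\Delta_t=\|c_t-c^*(B_t)\|$ and $E_t=\|B_t-B(ht)\|$. We show by induction that for $t\le\bar s/h$,
\begin{equation}\label{eq:track}
\Delta_t\le\tfrac R2(1-\gamma\mu)^t+4R\xi/\mu^2,\qquad E_t\le4R^2\xi/\mu^2 .
\end{equation}
These bounds give $\|B_t\|\le2\bar s+1$ and $\|c_t\|\le R$, so (R1)--(R3) apply at time $t$, and $\|B_{t+1}-B_t\|\le3Rh$.

By strong convexity, $c^*$ is $(1/\mu)$-Lipschitz on the ball of radius $2\bar s+2$, and a gradient step in $c$ contracts the distance to $c^*(B_t)$ by $1-\gamma\mu$. Hence
\[
\Delta_{t+1}\le(1-\gamma\mu)\Delta_t+\gamma\xi+3Rh/\mu\le(1-\gamma\mu)\Delta_t+4\gamma R\xi/\mu .
\]
The map $B\mapsto B-h\nabla\Phi(B)$ is nonexpansive, and it sends $B(ht)$ to within $h^2$ of $B(ht+h)$. Also $\|\nabla_B\cL(B_t,c_t)-\nabla\Phi(B_t)\|\le\Delta_t$. Hence $E_{t+1}\le E_t+h(\Delta_t+\xi+h)$. Summing gives
\[
E_{t+1}\le\frac{hR}{2\gamma\mu}+\bar s\,(4R\xi/\mu^2+2\xi)\le4R^2\xi/\mu^2,
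\]
which completes the induction.

The training loss of $F_t$ is within $3R\xi$ of $\cL(B_t,c_t)$. The latter lies between $\Phi(B_t)$ and $\Phi(B_t)+\Delta_t^2/2$, and $|\Phi(B_t)-\Phi(B(ht))|\le3E_t$. Moreover, if $ht\ge\zeta/4$ then $\gamma t\ge\zeta/(4\xi)$, so
\begin{equation}\label{eq:transient}
(1-\gamma\mu)^t\le4\xi/(\mu\zeta).
\end{equation}
For large $C_1$, the training loss at time $\lfloor\bar s/h\rfloor$ is therefore at most $\zeta$. Thus training stops at some $t\le\bar s/h$, and at that time $\Phi(B(ht))\le2\zeta$. Since $\Phi(0)\ge3\zeta$ and $\Phi$ decreases at rate at most $4$ along the flow, $ht\ge\zeta/4$. Now (R1), \eqref{eq:track} and \eqref{eq:transient} give $\|F_t(z_0)-F^{ht}(z_0)\|\le\xi+\Delta_t+2E_t/\mu\le\zeta$.
\end{proof}

To verify regularity, we use the notation
\begin{equation}\label{eq:pq}
p_t=\frac1n\sum_i\nabla\ell(F_t(z_i),y_i),\quad q_t=\frac1n\sum_i\nabla\ell(F_t(z_i),y_i)z_i^\top,\quad P_t=\eta\sum_{j<t}p_j,\quad B_t=-h\sum_{j<t}q_j .
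\end{equation}
Suppose that (R1) holds at an admissible time $t$ with $\xi/2$ in place of $\xi\le1$. Then all the gradients in \eqref{eq:pq} have norm at most $3R$, and $p_t,q_t$ are within $\xi/2$ of the two partial gradients of $\cL$ at $(B_t,c_t)$. Thus (R3) is automatic, and for (R2) it suffices that $\|c_{t+1}-c_t+\gamma p_t\|\le\gamma\xi/2$.

\subsection{ReLU Networks}

\begin{lemma}\label{lem:relu}
There is an absolute constant $C_2$ with the following property. Let $\xi,\eta\le1$, $m\ge(Rd_0K/\xi)^{C_2}$ and $\rho=m^{-11/38}$. For a ReLU network, with probability at least $1-16K/R^2-1/m$, the sequence $F_t(z)=f_t(\rho z)$ is $(R,\xi)$-regular with rates $(\eta,\eta\rho^2)$.
\end{lemma}

\begin{proof}
Write $f(x)=m^{-1/2}\sum_ra_r\sigma(\langle w_r,x\rangle+b_r)$, with $a_r\in\cV$ and $w_r\in\RR^{d_0}$. The other input weights play no role. Set
\[
\lambda=m^{1/38},\qquad \sqrt m=\lambda^{19},\qquad\rho=\lambda^{-11},\qquad\tau=\lambda^{-10},\qquad\nu=\eta/\sqrt m .
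\]
In this proof, $O(\cdot)$ hides a factor $(Rd_0K\log m)^{C}$ with an absolute exponent. For large $C_2$, every quantity below that is $O(\lambda^{-1})$ is smaller than $\xi/10$. The relevant times satisfy $t\eta=O(\lambda^{22})$ and $t\nu=O(\lambda^3)$.

\emph{Initialization.} Call a neuron \emph{on} if its initial bias exceeds $\tau$, \emph{off} if that bias is below $-\tau$, and \emph{critical} otherwise. Let $\av{\cdot}$ denote $1/m$ times a sum over the on neurons. By Gaussian tail bounds and Bernstein's inequality, the following hold initially with probability at least $1-1/m$:
\begin{itemize}
\item All of $\|a_r\|,|b_r|,\|w_r\|$ are at most some $M_0=O(1)$, with $M_0\ge1$, and there are $O(m\tau)$ critical neurons.
\item Each of $\av{aa^\top},\av{b^2},\av{ww^\top}$ equals half the identity, up to $O(\tau)$.
\item Each of $\av{ba},\av{bw},\av{aw^\top}$ is $O(\lambda^{-19})$.
\end{itemize}
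Define the intercept and slope of the on neurons at time $t$ by
\[
c_t=\sqrt m\,\av{ba},\qquad\beta_t=\rho\sqrt m\,\av{aw^\top}.
\]
Since $\EE\|c_0\|^2\le K$, we have $\|c_0\|\le R/4$ except with probability $16K/R^2$.

\emph{The induction.} Fix $t$ as in Definition~\ref{def:regular}. Assume that (R1) holds before time $t$, and that up to time $t$ all neuron parameters have norm at most $2M_0$ and $\|P_j\|\le\lambda^4$. We will prove (R1) at time $t$, and improve the two bounds to $3M_0/2$ and $\lambda^4/2$. One step moves a parameter by $O(\nu)$ and $P$ by $O(1)$, so the induction then continues.

\emph{Step 1: no new neurons approach the kink.} Each step changes $a_r$ and $b_r$ by $O(\nu)$, so their total variations are $O(\lambda^3)$. Each step changes $w_r$ by $O(\nu\rho)$, so its total displacement is $O(\lambda^{-8})$. We have $\rho\|w_r\|<\tau/2$. Hence a neuron with $b\le-\tau/2$ does not move, while a neuron with $b\ge\tau/2$ is active on all inputs and has increments
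\begin{equation}\label{eq:neuron}
\Delta a=-\nu(bp+\rho qw),\qquad\Delta b=-\nu a^\top p,\qquad\Delta w=-\nu\rho q^\top a .
\end{equation}
Consider an interval of steps $[j_1,j_2)$ during which $b\ge\tau/2$. By summation by parts, the change in $b$ is $-m^{-1/2}$ times
\[
\sum_ja(j)^\top(P_{j+1}-P_j)=a(j_2)^\top P_{j_2}-a(j_1)^\top P_{j_1}-\sum_j\bigl(a(j+1)-a(j)\bigr)^\top P_{j+1}=O(\lambda^7).
\]
So $b$ changes by $O(\lambda^{-12})$ over any such interval, which is much less than $\tau$. It follows that on neurons keep $b\ge\tau/2$, with total displacement $O(\lambda^{-12})$, that off neurons never move, and that critical neurons keep $|b|\le2\tau$.

For an on neuron, the same summation by parts in \eqref{eq:neuron} shows that $a$ moves by $O(\lambda^{-12})+O(t\nu\rho)=O(\lambda^{-8})$. A critical neuron has activation at most $3\tau$, so its $a$ moves by $O(t\nu\tau)=O(\lambda^{-7})$. This gives the bound $3M_0/2$.

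\emph{Step 2: moments.} By Step 1, all the second moments listed above stay within $O(\lambda^{-8})$ of their initial values. We need more for $\chi=\av{bw}$. For $j\le t$,
\[
\chi_j-\chi_0=\av{(b(j)-b(0))w(j)}-\nu\rho\sum_{i<j}q_i^\top\av{b(0)a(i)}=O(\lambda^{-12})+O(\lambda^{-8}\cdot\lambda^{-8}).
\]
Thus $\chi_j=O(\lambda^{-12})$.

\emph{Step 3: the intercept.} Put $\Gamma=\av{b^2}I+\av{aa^\top}=I+O(\lambda^{-8})$. By \eqref{eq:neuron},
\begin{equation}\label{eq:intercept}
c_{j+1}-c_j=-\eta\Gamma_jp_j-\eta\rho q_j\chi_j+O(\sqrt m\nu^2)=-\eta\Gamma_jp_j+O(\eta\lambda^{-19}).
\end{equation}
Every first-order term of $\Gamma_{j+1}-\Gamma_j$ contains a factor $\av{ba}$ or $\rho$. So this increment is $O(\nu\lambda^{-8})$, and $\Gamma$ has total variation $O(\lambda^{-5})$. Summing \eqref{eq:intercept} by parts gives
\[
c_t-c_0=-\Gamma_tP_t+O(\lambda^{-5}\cdot\lambda^4)+O(\lambda^3).
\]
Since $\|c_t-c_0\|\le2R$, we get $P_t=O(\lambda^3)$, and hence $\|P_t\|\le\lambda^4/2$.

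\emph{Step 4: the slope.} Again by \eqref{eq:neuron},
\begin{align*}
\beta_{j+1}-\beta_j&=-\eta\rho\,p_j\chi_j^\top-\eta\rho^2\bigl(q_j\av{ww^\top}+\av{aa^\top}q_j\bigr)+O(\rho^2\sqrt m\nu^2)\\
&=-\eta\rho^2\bigl(q_j+O(\lambda^{-1})\bigr),
\end{align*}
because $\chi_j/\rho=O(\lambda^{-1})$. As $\beta_0=O(\rho)$, we obtain $\beta_t=B_t+O(\lambda^{-1})$.

The on neurons contribute exactly $c_t+\beta_tz$ to $F_t(z)$, the off neurons contribute nothing, and the critical neurons contribute $O(m^{-1/2}\cdot m\tau\cdot\tau)=O(\lambda^{-1})$. This proves (R1) at time $t$ with error $\xi/2$. The gradients at time $t$ are therefore bounded, so \eqref{eq:intercept} holds also for $j=t$, which gives (R2).
\end{proof}

\subsection{Smooth Networks}

Define $\Sigma^1(x,x')=\Theta^1(x,x')=\langle x,x'\rangle+1$. For $l\le H$, let $(u,u')$ be the values at $x,x'$ of a centered Gaussian process with covariance $\Sigma^l$, and put
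\[
\Sigma^{l+1}=\EE[\sigma(u)\sigma(u')]+\mathbf 1_{l<H},\qquad\Theta^{l+1}=\Sigma^{l+1}+\Theta^l\,\EE[\sigma'(u)\sigma'(u')].
\]
The neural tangent kernel is $\Theta=\Theta^{H+1}$. We use the standard infinite-width limit.

\begin{fact}[\cite{jacot,yl}; see also \cite{lzb}]
Fix a training set $(x_i,y_i)_{i\le n}$, a step size, a number of steps, and finitely many evaluation points. As $m\to\infty$, the outputs of a smooth network at these steps and points converge jointly in distribution to those of
\[
\bar f_{t+1}(x)=\bar f_t(x)-\frac\eta n\sum_i\Theta(x,x_i)\nabla\ell(\bar f_t(x_i),y_i),
\]
where the coordinates of $\bar f_0$ are independent centered Gaussian processes with covariance $\Sigma^{H+1}$. The analogous statement holds for a fixed sequence of mini-batches.
\end{fact}

We claim that there are constants $\kappa_0,\kappa>0$ and $\kappa'$ such that, for $\|x\|,\|x'\|\le\rho\le1$,
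\begin{equation}\label{eq:kernel}
\Theta(x,x')=\kappa_0+\kappa'(\|x\|^2+\|x'\|^2)+\kappa\langle x,x'\rangle+O(\rho^4),
\end{equation}
and that every $\Sigma^l$ and $\Theta^l$ has an expansion of this form. This is clear for $l=1$. Along a segment of covariance matrices from $\Sigma$ to $\Sigma'$, the derivative of a Gaussian expectation $\EE\,G$ is $\frac12\sum_{i,j}(\Sigma'-\Sigma)_{ij}\EE\,\partial_i\partial_jG$. This identity is valid also for singular matrices. Applying it twice gives a first-order expansion about $x=x'=0$ with remainder $O(\rho^4)$. In passing from $\Sigma^l$ to $\Sigma^{l+1}$, the coefficient of $\langle x,x'\rangle$ is multiplied by $\EE\,\sigma'(u)^2>0$. Likewise, $\EE[\sigma'(u)\sigma'(u')]$ has a positive constant term and a nonnegative coefficient of $\langle x,x'\rangle$. The claim follows by induction.

\begin{lemma}\label{lem:smooth}
Fix $R$, $\xi\le1$ and $\eta$. For a smooth network, the probability that $F_t(z)=f_t(\rho z)$ is $(R,\xi)$-regular with rates $(\kappa_0\eta,\kappa\eta\rho^2)$ satisfies
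\[
\liminf_{\rho\to0}\liminf_{m\to\infty}\PP(\text{regular})\ge\PP(\|\bar f_0(0)\|\le R/4).
\]
\end{lemma}

\begin{proof}
First consider $\bar f_t$, with $c_t=\bar f_t(0)$ and the notation \eqref{eq:pq}. Fix $t$ as in Definition~\ref{def:regular} and assume (R1) before time $t$. By \eqref{eq:kernel},
\begin{equation}\label{eq:smoothc}
c_{j+1}-c_j=-\eta\bigl(\kappa_0p_j+O(R\rho^2)\bigr)\qquad(j<t).
\end{equation}
Summing, and using $\eta t\rho^2\le R/\kappa$, gives $P_t=O(R^2)$. By \eqref{eq:kernel} again,
\[
\bar f_t(\rho z)-c_t=\bar f_0(\rho z)-\bar f_0(0)-\kappa'\rho^2\|z\|^2P_t+B_tz+O(R^2\rho^2).
\]
The expansion of $\Sigma^{H+1}$ shows that $\max_i\|\bar f_0(\rho z_i)-\bar f_0(0)\|\to0$ in probability as $\rho\to0$. When this maximum is at most $\xi/8$ and $\rho$ is small, (R1) holds at time $t$ with error $\xi/4$. Then \eqref{eq:smoothc} holds for $j=t$ as well. If also $\|c_0\|\le R/4$, the sequence $\bar f_t(\rho\,\cdot)$ is therefore $(R,\xi/2)$-regular.

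Any sequence within $\xi/2$ of an $(R,\xi/2)$-regular one, at the points $z_i$ and the times $t\le R/h$, is $(R,\xi)$-regular with the same $c_t$ and $B_t$. For fixed $\rho$ these are finitely many values, so the Fact and the portmanteau theorem complete the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:finish}

\begin{proof}
Choose $R$ large, then $\mu$, then $\xi=(\mu\zeta/R)^{C_1}$. For both architectures $\gamma\le1$, and $h\le\gamma\xi$ once $\rho$ is small. The two limits follow from Lemmas~\ref{lem:track}--\ref{lem:smooth} by letting $R\to\infty$. For the square loss, $\mu=1$ and $\|c^*(B)\|\le1+\|B\|$. We may then take $R=20K\bar s/\zeta$, and Lemma~\ref{lem:relu} gives the polynomial bound.
\end{proof}

\begin{remark}[SGD]
Suppose that each epoch takes one step on every example, in an order independent of the data and the initialization, and that the stopping rule is checked between epochs. The proofs of Lemmas~\ref{lem:relu} and~\ref{lem:smooth} use only a norm bound on the gradients. Applied with $2R$ in place of $R$, they give (R1)--(R3) for each step, with $\cL$ replaced by the loss of the current example. During an epoch, $c$ and $B$ move by $O(n\eta R)$. Summing over an epoch, the epoch iterates are $(R,O(\xi+n\eta R))$-regular with rates $(n\gamma,nh)$. Hence Lemma~\ref{lem:track} applies, and both theorems hold for all sufficiently small $\eta$, with a threshold that does not depend on the width.
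\end{remark}

\subsection{The Limit of the Linear Flow}

A \emph{maximum-margin solution} is an affine function $F(z)=Bz+c$ into $\cV$ that minimizes $\|B\|$ subject to $F(z_i)_{y_i}-F(z_i)_k\ge1$ for all $i$ and all $k\ne y_i$.

\begin{lemma}\label{lem:bias}
Assume that $\Phi(0)>0$ and $\inf\Phi=0$. Then $\Phi(B(s))>0$ for all $s$, and as $s\to\infty$:
\begin{enumerate}
\item For the square loss, $F^s$ tends to the affine interpolant whose slope has least norm.
\item For cross-entropy, $F^s/\log(1/\Phi(B(s)))$ is bounded, and all its limit points are maximum-margin solutions.
\end{enumerate}
\end{lemma}

\begin{proof}
For the square loss, the flow is a linear differential equation. It does not reach equilibrium in finite time, and the rows of $B(s)$ stay in the span of the centered inputs. This gives the first item.

For cross-entropy, $\Phi>0$ everywhere, and $\inf\Phi=0$ implies that the sample is separable. Let $(\hat B,\hat c)$ be a maximum-margin solution, and let $\ell_i\le n\Phi$ be the loss of $F^s$ on example $i$. Since $\nabla_c\cL=0$ along the flow,
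\[
-\langle\nabla\Phi,\hat B\rangle=-\frac1n\sum_i\langle\nabla\ell(F^s(z_i),y_i),\hat Bz_i+\hat c\rangle\ge\frac1n\sum_i(1-e^{-\ell_i})\ge\frac{\Phi}{1+n\Phi}.
\]
Writing $\Phi'$ for the derivative along the flow, we get $\|B'\|=-\Phi'/\|\nabla\Phi\|\le-\|\hat B\|(1/\Phi+n)\Phi'$. Therefore $\|B(s)\|\le\|\hat B\|\log(1/\Phi)+O(1)$. On the other hand, $\ell_i\le n\Phi$ forces all margins of $F^s$ to be at least $\log(1/\Phi)-O(1)$. Because every label occurs, these two bounds also control the normalized intercept. The second item follows.
\end{proof}

\section{Proofs of Theorem~\ref{thm:one} and Corollary~\ref{cor:one}}

From now on we identify the signs $+1,-1$ with the labels $1,2$, and a feature with the column of its values on the sample. A scalar function $F^\circ$ corresponds to the score function
\begin{equation}\label{eq:scores}
\bigl(\tfrac12(1+F^\circ),\ \tfrac12(1-F^\circ),\ 0,\dots,0\bigr).
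\end{equation}
This predicts $\sign F^\circ$, and it has zero square loss on the sample exactly when $F^\circ$ interpolates the signs.

We also use the following observation. Suppose that, over all the randomness including a fresh test example, the probability that exactly one of two classifiers errs is at most $p$. Then their population losses differ by at most $p$ in expectation. If only one of them depends on the initialization, the same holds after averaging its loss over the initialization.

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We have $Xu+b\varphi=X(u+ba)+b\theta v$. Given $b$, the law of $u+ba$ is within $|b|\|a\|_1/(2\Lambda)$ of the law of $u$. The variable $b\theta$ has a uniform sign, and $\log|b\theta|$ is a translate of $\log|b|$. So its law is within $|\log|\theta||/T$ of the law of $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Limits are taken as $n\to\infty$, with a constant $T=T(\delta)$ chosen below. Both priors draw $(u_0,u)$ uniformly from $[-n^6,n^6]^{n-1}$, and an independent $T$-log-uniform $b$. To generate an example, draw $g\sim\cN(0,I_{n-2})$ and an independent $\varphi$. Under $\pi_0$ it is a uniform sign, and under $\pi_1$ it is $\cN(0,1)$. Put
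\[
y=\sign\varphi,\qquad\psi=u_0+\langle u,g\rangle+b\varphi,\qquad z=n^{-8}(g,\psi),\qquad x=\rho z,
\]
padding $x$ with zeros. Since $\varphi$ is an affine function of $x$, all these distributions are linearly separable. With probability $1-o(1)$, the $n$ training values of $z$ and one test value lie in the unit ball.

\emph{Step 1: conditioning.} In this step, matrix norms are operator norms. Let $G$ be the $n\times(n-2)$ matrix of Gaussian features, $X=[\one,G]$ and $M=[X,\varphi]$. Under both priors, $1/n$ times the Gram matrix of $\one,\varphi$ tends to $I_2$ in probability. Given $\varphi$, split $G$ into its components $G_1$ and $G_2$ in orthonormal bases of $\operatorname{span}(\one,\varphi)$ and of its orthogonal complement. These are independent standard Gaussian matrices, and $G_2$ is square.

The norm of a column of $G_2^{-1}$ is the reciprocal of the distance from one row of $G_2$ to the span of the others. By rotation invariance, for each fixed unit vector $e$,
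\begin{equation}\label{eq:inverse}
\|G_2^{-1}e\|\quad\text{has the law of}\quad1/|\cN(0,1)|.
\end{equation}
A union bound over columns gives $\|G_2^{-1}\|\le n^2$ with probability $1-o(1)$, and also $\|G_1\|\le n$. In these bases $M$ is block triangular up to the order of its columns, so $\|M^{-1}\|\le n^4$.

The matrix $[X,\psi]$ equals $MU$, where $U$ is the identity except for its last column $(u_0,u,b)$, and $\|U^{-1}\|\le n^7$. Let $Z$ have rows $z_i$. With probability $1-o(1)$, the square matrix $[\one,Z]$ thus has least singular value at least $n^{-19}$.

\emph{Step 2: indistinguishability.} Write $\varphi=Xa+\theta v$ as in Lemma~\ref{lem:hide}. Up to sign, $v$ is uniform on the unit sphere of $\one^\perp$ and independent of $\varphi$. Hence $|\theta|$ tends in distribution to $|\cN(0,1)|$ under both priors. With probability $1-o(1)$, we also have $\|a\|_1\le\sqrt n\,\|M^{-1}\|\,\|\varphi\|\le2n^5$.

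Apply Lemma~\ref{lem:hide} conditionally on $G$ and $\varphi$, with $\Lambda=n^6$. For a large constant $T$ and all large $n$, the law of $(y,G,\psi)$ is within $\delta/2$ of the law of $(y,G,u_0\one+Gu+bv)$. The latter is the same under both priors. This proves Item 3.

\emph{Step 3: the interpolant.} Let $F^\circ=c+\beta\varphi+\langle w,g\rangle$ be the unique affine function of $z$ that interpolates the signs $y_i$. Under $\pi_0$, $F^\circ=\varphi=y$ everywhere on the support.

Under $\pi_1$, let $y^\perp$ be the component of the label vector orthogonal to $\one$ and $\varphi$. Then $\|y^\perp\|^2/n\to1-2/\pi$ and $w=G_2^{-1}y^\perp$. By \eqref{eq:inverse}, $\|w\|\to\infty$ in probability. Since $G_1$ is independent of $w$,
\[
\|c\one+\beta\varphi\|\le\sqrt n+\|G_1w\|=\sqrt n+O_P(\|w\|),
\]
and so $|c|+|\beta|=o_P(\|w\|)$. At a test example, therefore, $F^\circ/\|w\|=\langle w/\|w\|,g\rangle+o_P(1)$. The leading term is a standard Gaussian independent of the label. Hence the error of $F^\circ$ tends to $1/2$ in probability. Under both priors, $|F^\circ|\ge1$ at the test example with probability $1-o(1)$.

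\emph{Step 4: the network.} Work on the event of Step 1. Along the linear flow the residuals sum to zero, so the singular value bound gives $\|\nabla\Phi\|^2\ge2n^{-39}\Phi$. Also $\Phi(0)\to1/4$ in probability. Proposition~\ref{prop:linear} thus applies with
\[
\bar s=1+n^{39}\log(1/\zeta)\le\zeta^{-2}\qquad\text{and}\qquad d_0,K\le n\le1/\zeta .
\]
For a ReLU network, take $\rho=m^{-11/38}$. Then $m\ge\zeta^{-5C_0}$ gives $\PP(\mathsf{Lin})=1-o(1)$. For a smooth network, Fatou's lemma gives a $\rho$, independent of the sample and common to both priors, for which the same holds at all large widths.

An affine score function with training loss at most $2\zeta$ has coefficients within $n^{19}\sqrt{4n\zeta}\le2n^{-1/2}$ of those of \eqref{eq:scores}. On $\mathsf{Lin}$, the scores of the network at the test example are therefore within $o(1)$ of \eqref{eq:scores}. When $|F^\circ|\ge1$, the largest score in \eqref{eq:scores} exceeds the others by at least $1$. So the network and $F^\circ$ make the same prediction with probability $1-o(1)$. Items 1 and 2 follow from Step 3.
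\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
The initialization is independent of the data, so Item 3 also holds jointly with it. Under $\pi_1$, a valid bound is at least $1/2-\delta$ with probability at least $1-2\delta$. Under $\pi_0$, this event has probability at least $1-3\delta$. Intersect it with Item 1, and choose a $\cD$ that attains at least the average probability.

For the second claim, the probabilities of failure under $\pi_0$ and $\pi_1$ are at least $\PP_0(\cE\ge1/4)-\delta$ and $\PP_1(\cE<1/4)-\delta$. Their sum is at least $1-3\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}

\subsection{A Regression Problem that is Hard at Every Sample Size}

Fix an integer $J$. A \emph{latent example} consists of a uniform sign $y$ and the features
\[
\varphi_0=1,\qquad\varphi_j=y+g_j\quad(1\le j<J),\qquad\varphi_J=y,
\]
where the $g_j$ are independent standard Gaussians. The prior draws independent \emph{mixing coefficients}: $T$-log-uniform $b_j$, and $u_{ij}$ uniform on $[-\Lambda_j,\Lambda_j]$. For a small $\alpha>0$, put
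\[
\psi_0=1,\qquad\psi_j=b_j\varphi_j+\sum_{i<j}u_{ij}\psi_i,\qquad z=(\alpha^j\psi_j)_{1\le j\le J},\qquad\bar z=(1,z).
\]
For each $j$, the functions $\psi_0,\dots,\psi_j$ span the same space as $\varphi_0,\dots,\varphi_j$. The change of basis and its inverse are bounded uniformly over the prior. In particular, $y=\langle w^*,\bar z\rangle$ identically, for a vector $w^*$ of norm $O(\alpha^{-J})$.

Consider $k$ latent examples, where $3\le k\le J$. Almost surely there is a unique
\[
F^\circ\in\operatorname{span}(\varphi_0,\dots,\varphi_{k-1})
\]
that interpolates their signs. As a function of the latent example, it does not depend on the mixing coefficients or on $\alpha$. It can be written as $\langle w^\circ,\bar z\rangle$, with $\|w^\circ\|=O(\alpha^{-(k-1)})$ as $\alpha\to0$.

\begin{lemma}\label{lem:scales}
Fix the latent sample, the mixing coefficients, a latent test example, and a constant $A$. As $\alpha\to0$, the value $\langle w,\bar z\rangle$ at the test example tends to that of $F^\circ$, uniformly over all $w=(w_0,\dots,w_J)$ that interpolate the signs and satisfy $\|(w_1,\dots,w_J)\|\le A\alpha^{-(k-1)}$.
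\end{lemma}

\begin{proof}
For $j\ge k$, the coefficient $\alpha^jw_j$ of $\psi_j$ has absolute value at most $A\alpha$. The columns $\psi_0,\dots,\psi_{k-1}$ form an invertible matrix that does not depend on $\alpha$. The interpolation equations therefore force their coefficients to converge to those of $F^\circ$.
\end{proof}

Let $L^\circ$ denote either of the following probabilities over a fresh example, given the latent sample:
\begin{equation}\label{eq:ideal}
\PP(yF^\circ<0)\qquad\text{or}\qquad\tfrac1{25}\,\PP(|F^\circ-y|>1).
\end{equation}
Let $\cG$ consist of the signs and the columns $\varphi_1,\dots,\varphi_{k-2}$ of the sample. Call a random variable \emph{blind} if, given $\cG$, it is independent of the column $\varphi_{k-1}$.

\begin{lemma}\label{lem:anti}
For every $\delta>0$ there are $\varepsilon>0$ and $k_0$ such that $\PP(|Y-L^\circ|\le2\varepsilon)\le\delta$ for all $k\ge k_0$ and every blind real random variable $Y$.
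\end{lemma}

\begin{proof}
Write $F^\circ=c+\sum_{j=1}^{k-1}w_j\varphi_j$ and $\beta=\langle w,\one\rangle-1$, so that
\[
F^\circ-y=c+\beta y+\langle w,g\rangle .
\]
On the sample, $c\one+\beta y+Gw=0$, where $G$ is a $k\times(k-1)$ standard Gaussian matrix. With probability $1-o(1)$ as $k\to\infty$, the average sign lies in $[-1/2,1/2]$. Condition on such signs. Then $w\ne0$.

Split $G$ into independent components $G_1,G_2$ along $\operatorname{span}(\one,y)$ and its orthogonal complement. The unit vector $a=w/\|w\|$ spans the kernel of $G_2$, so up to sign it is independent of $G_1$. Hence $\|c\one+\beta y\|=\|w\|\,\|G_1a\|=O_P(\|w\|)$, which gives $|c|+|\beta|=o_P(\|w\|)$. By the definition of $\beta$,
\[
1/\|w\|=|\langle a,\one\rangle|+o_P(1).
\]
At a fresh example, $\langle w,g\rangle$ is $\cN(0,\|w\|^2)$ and independent of $y$. Writing $Q$ for the standard Gaussian tail function, we conclude that
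\begin{equation}\label{eq:Q}
L^\circ=c_*\,Q(|\langle a,\one\rangle|)+o_P(1),
\end{equation}
where $c_*=1$ or $c_*=2/25$ according to the case in \eqref{eq:ideal}.

Now redraw the last column of $G$ independently, obtaining $a'$ and $L'$. Append the new column to $G_2$. The result is a $(k-2)\times k$ Gaussian matrix, and its kernel is a uniformly random plane in $\RR^k$. Up to sign and deletion of a zero entry, $a$ is the unit vector in this plane whose coordinate $k$ vanishes, and $a'$ is the one whose coordinate $k-1$ vanishes.

Represent the plane as $\{(\langle\nu_j,\theta\rangle)_{j\le k}:\theta\in\RR^2\}$, with independent $\nu_j\sim\cN(0,I_2)$. Then $a$ and $a'$ correspond to unit vectors $\theta\perp\nu_k$ and $\theta'\perp\nu_{k-1}$. Put $\nu=(k-2)^{-1/2}\sum_{j\le k-2}\nu_j$. By the law of large numbers,
\[
\bigl(|\langle a,\one\rangle|,\ |\langle a',\one\rangle|\bigr)=\bigl(|\langle\nu,\theta\rangle|,\ |\langle\nu,\theta'\rangle|\bigr)+o_P(1).
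\]
Here $\nu\sim\cN(0,I_2)$, the directions $\theta,\theta'$ are uniform, and the three are independent. The two limiting coordinates are thus almost surely distinct. By \eqref{eq:Q}, $L^\circ-L'$ converges in distribution to a variable with no atom at zero. Choose $\varepsilon$ and $k_0$ so that $\PP(|L^\circ-L'|\le4\varepsilon)\le\delta^2$ for $k\ge k_0$.

Given $\cG$ and $Y$, the variables $L^\circ,L'$ are independent and identically distributed. By Jensen's inequality,
\[
\PP(|Y-L^\circ|\le2\varepsilon)^2\le\PP\bigl(|Y-L^\circ|\le2\varepsilon,\ |Y-L'|\le2\varepsilon\bigr)\le\delta^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hideall}
For all $J$ and $\delta>0$ there are $T,\Lambda_1,\dots,\Lambda_J$ such that the following holds for every $3\le k\le J$. Let $\Psi$ be the matrix of values of $\psi_0,\dots,\psi_J$ on the sample. There is a blind matrix $\tilde\Psi$ such that the pairs $(\text{latent sample},\Psi)$ and $(\text{latent sample},\tilde\Psi)$ are within total variation distance $\delta$.
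\end{lemma}

\begin{proof}
Build $\tilde\Psi$ column by column. For $j\le k-2$, use the same rule as for $\Psi$. For $j\ge k-1$, let $X$ consist of the columns already built, and take the next column to be $Xu+bv$. Here $u,b$ are fresh copies of the mixing coefficients of column $j$. The vector $v$ is a unit normal to the columns of $X$ if $j=k-1$, and $v=0$ if $j\ge k$. This construction uses only $\cG$ and independent randomness, so $\tilde\Psi$ is blind.

The true rule for column $j$ is $Xu+b\varphi_j$. Couple the two constructions until they first differ. The distance in the statement is at most the sum over $j\ge k-1$ of the expected distance between the two rules, where $X$ follows the true law. Under that law, $X$ almost surely has rank $k-1$ for $j=k-1$, and rank $k$ for $j\ge k$. So Lemma~\ref{lem:hide} applies, and we may truncate each term of its bound at $1$.

The term $|\log|\theta||/T$ occurs only for $j=k-1$. There $|\theta|$ is the distance from $\varphi_{k-1}$ to the span of $\varphi_0,\dots,\varphi_{k-2}$. It is almost surely positive, and it does not depend on the mixing. Choose $T$ so that the expected truncated term is at most $\delta/2$ for every $k$.

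The vector $a$ for column $j$, taken of least norm, is almost surely finite. Its law depends only on $k$, $T$ and $\Lambda_1,\dots,\Lambda_{j-1}$. We can therefore choose $\Lambda_1,\Lambda_2,\dots$ in turn so that each remaining term has expectation at most $\delta/(2J)$ for every $k$.
\end{proof}

\subsection{The Square Loss}

\begin{proof}[Proof of Theorem~\ref{thm:all} for the square loss]
Take $\varepsilon$ and $k_0$ from Lemma~\ref{lem:anti} with $\delta/4$. Let $N\ge k_0$ be so large that $2^{1-N}\le\delta/4$. Put $J=2N$, and take $T,\Lambda_j$ from Lemma~\ref{lem:hideall} with $\delta/4$. An example is $(\rho z,y)$, padded with zeros. The vector $w^*$ shows that every distribution in the prior is linearly separable.

Let $n\in[N,2N]$ and $k=n$. Call a sample \emph{good} if both signs occur. Fix a good latent sample, the mixing coefficients and a test example. Almost surely $F^\circ\ne0$ at the test example.

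For small $\alpha$, all the points lie in the unit ball. The interpolant whose slope has least norm has slope norm at most $\|w^\circ\|$. By Lemma~\ref{lem:scales}, for small $\alpha$ it is nonzero at the test example and has the sign of $F^\circ$. By Lemma~\ref{lem:bias}, for all small $\zeta$ the event $\mathsf{Lin}$ then implies that the network predicts $\sign F^\circ$.

Choose $\alpha$ and then $\zeta_0$. Given $\zeta\le\zeta_0$ and $\eta$, choose $\rho$ and the minimal width as in Proposition~\ref{prop:linear}. By Fatou's lemma, these choices can be made independently of the realization so that the probability of a good sample and a prediction different from $\sign F^\circ$ is at most $\varepsilon\delta/4$. There are finitely many values of $n$, so the same choices serve for all of them. By Markov's inequality,
\begin{equation}\label{eq:close}
\PP\bigl(\text{the sample is good and }|L_\cD(\cA(S))-L^\circ|>\varepsilon\bigr)\le\delta/4,
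\end{equation}
where $L^\circ$ is the first quantity in \eqref{eq:ideal}.

An estimator is a function of the signs, of $\Psi$, and of independent randomness. Replacing $\Psi$ by $\tilde\Psi$ makes it blind. Lemmas~\ref{lem:anti} and~\ref{lem:hideall} therefore give
\begin{equation}\label{eq:blind}
\PP(|\cE-L^\circ|\le2\varepsilon)\le\delta/2 .
\end{equation}
Adding \eqref{eq:close}, \eqref{eq:blind} and the probability of a bad sample proves the main claim. The last assertion of the theorem follows by averaging over $n$, fixing a $\cD$ whose average success probability is at most $\delta$, and applying Markov's inequality.
\end{proof}

\subsection{The Cross-Entropy Loss}

\begin{proof}[Proof of Theorem~\ref{thm:all} for cross-entropy]
Choose $\varepsilon$ and $k_0$ as before. Put $J=\lfloor N/10\rfloor$, and take $T,\Lambda_j$ from Lemma~\ref{lem:hideall} with $\delta/4$. Let $M=\alpha^{-J-1}$, and let $\omega>0$ be small. An input is
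\[
x=\tfrac\rho3\,(\omega r,v),\qquad r\in\RR^K,\quad v\in\RR^{J+1}\times\RR^{J+1}.
\]
For large $N$ this uses at most $2N$ coordinates. Examples are of the following kinds. In the table, $p$ is a fresh uniform unit vector in $\RR^{J+1}$, the pair $(\bar z,y)$ is a fresh regression example, and all unspecified entries of $r$ equal $-M$.

\begin{center}
\begin{tabular}{lllll}
\toprule
Kind & Probability & Label & $r$ & $v$\\
\midrule
anchor $l\in[K]$ & $0.21/K$ & $l$ & $e_l$ & $0$\\
link 1 & $1/4$ & $1$ & $r_1=1,\ r_2=0$ & $(0,p)$\\
link 2 & $1/4$ & $1$ & $r_1=1,\ r_3=0$ & $(p,0)$\\
link 3 & $1/4$ & $2$ & $r_2=1,\ r_3=0$ & $(p,p)$\\
regression & $1/25$ & $1$ & $r_1=1,\ r_2=y,\ r_3=-y$ & $(\bar z,-\bar z)$\\
\bottomrule
\end{tabular}
\end{center}

We apply Appendix~\ref{app:linear} to the points $x/\rho$. Write an affine score function as $Ur+Vv+c$. The squared norm of its slope is proportional to $\omega^{-2}\|U\|^2+\|V\|^2$. Let $V_l$ be row $l$ of $V$, and let $\Pi=I-\one\one^\top/K$.

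\emph{Step 1: separability.} For $w\in\RR^{J+1}$, let $V^w$ have rows $V_2^w=-(w,0)$ and $V_3^w=-(0,w)$, and all other rows zero. If $\|w\|\le M$, then $\Pi r+V^wv$ has all margins at least $1$ on anchors and links. On a regression example, its margins over labels $2$ and $3$ are
\begin{equation}\label{eq:margins}
1+(\langle w,\bar z\rangle-y)\qquad\text{and}\qquad1-(\langle w,\bar z\rangle-y),
\end{equation}
and its other margins equal $1+M$. Taking $w=w^*$ shows that, for small $\alpha$, every distribution in the prior is linearly separable.

\emph{Step 2: good samples.} Let $k$ be the number of regression examples in the sample. Call the sample \emph{good} if:
\begin{itemize}
\item $N/30\le k\le J$, and both signs occur among the regression examples;
\item every anchor occurs;
\item for each kind of link, the sampled vectors $p$ lie in no closed halfspace through the origin.
\end{itemize}
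By Wendel's theorem \cite{wendel}, $t$ uniform unit vectors in $\RR^{J+1}$ lie in such a halfspace with probability $2^{1-t}\sum_{i=0}^{J}\binom{t-1}i$. This tends to zero as $J\to\infty$, uniformly over $t\ge2.2(J+1)$. Together with the law of large numbers, this shows that for large $N$ and every $n\in[N,2N]$, the sample is good with probability at least $1-\delta/4$. We also require $N/30\ge k_0$.

\emph{Step 3: the margin constraints become equations.} Fix a good sample, the mixing coefficients and a test example. Take $\alpha$ so small that $\|w^\circ\|\le M$ and all the vectors $z$ lie in the unit ball. For small $\omega$, the points $x/\rho$ then lie in the unit ball too.

Let $(U,V,c)$ be a maximum-margin solution. Summing its $K(K-1)$ anchor constraints cancels $c$ and gives $\langle U,\Pi\rangle\ge K-1=\|\Pi\|^2$. Hence $\|U-\Pi\|^2\le\|U\|^2-\|\Pi\|^2$. By Step 1, the projection of $\Pi r+V^{w^\circ}v$ onto $\one^\perp$ is feasible. Optimality thus gives
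\[
\omega^{-2}\|U-\Pi\|^2+\|V\|^2\le2\|w^\circ\|^2 .
\]
As $\omega\to0$, it follows that $U\to\Pi$ and $V$ stays bounded. The anchor constraints give $c_l-c_{l'}\ge-o(1)$ for all $l,l'$, so $c\to0$.

Consider any limit point $\Pi r+Vv$. It satisfies all the sample constraints. Links of the first kind give $\langle V_1-V_2,(0,p)\rangle\ge0$ for all sampled $p$. By goodness, $V_1-V_2=(w,0)$ for some $w$. Links of the second kind similarly give $V_1-V_3=(0,w')$. Then $V_2-V_3=(-w,w')$, and links of the third kind force $w'=w$.

The margins of a regression example over labels $2$ and $3$ are now given by \eqref{eq:margins}. On the sample both are at least $1$, so $w$ interpolates the signs. Moreover, $\|w\|\le2\|V\|=O(\alpha^{-(k-1)})$, so Lemma~\ref{lem:scales} applies to $w$.

\emph{Step 4: the test example.} Since $\|V\|=o(M)$ as $\alpha\to0$, a label with $r_l=-M$ never competes. A test anchor or link is therefore classified correctly, with margin at least $1$. At a test regression example, almost surely $|F^\circ-y|\ne1$. By \eqref{eq:margins} and Lemma~\ref{lem:scales}, for small $\alpha$ its least margin is positive if $|F^\circ-y|<1$, and negative otherwise.

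These inequalities are strict, and they hold for every limit point in Step 3. So they hold for all maximum-margin solutions when $\omega$ is small. By Lemma~\ref{lem:bias}, for all small $\zeta$ they also hold for the network on the event $\mathsf{Lin}$. The network then errs exactly when the test example is a regression example with $|F^\circ-y|>1$.

Choose the parameters in the order $\alpha$, $\omega$, $\zeta_0$, and then $\rho$ and the minimal width. As for the square loss, Fatou's lemma and Proposition~\ref{prop:linear} give \eqref{eq:close} for all $n\in[N,2N]$, where $L^\circ$ is now the second quantity in \eqref{eq:ideal}.

\emph{Step 5: the estimator.} Condition on the kinds of the $n$ examples, with $N/30\le k\le J$. Anchors and links are independent of the latent regression sample and of the mixing coefficients. The estimator is therefore a function of the $k$ signs, of $\Psi$, and of independent randomness. So \eqref{eq:blind} holds conditionally. Adding \eqref{eq:close} and the probability of a bad sample bounds the success probability by $\delta$. The last assertion of the theorem follows as before.
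\end{proof}

\end{document}
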